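# How Good Must a Representation Be for Online Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $d$ given features approximate the $Q$-function of every policy to within $\delta$. Du, Kakade, Wang and Yang showed that reinforcement learning can require exponentially many samples once $\delta$ exceeds roughly $d^{-1/2}$. This threshold is known to be sharp for an agent with a simulator. For an agent that can only run episodes, the threshold was unknown.

We determine its exponent, which takes two different values. If the sample complexity may grow polynomially with the number of actions, the threshold is $d^{-1/2}$. If it may not, the threshold is $d^{-3/4}$. We give an algorithm with polynomial sample complexity and suboptimality $\widetilde O(H^{5/2}d^{3/4}\delta)$, where $H$ is the horizon. We also prove an exponential lower bound for $\delta=d^{-3/4+\gamma}$, for every $\gamma>0$. Thus the familiar $\sqrt d$ amplification of approximation error understates the price of learning online, and a simulator can reduce the sample complexity exponentially even when all $Q$-functions are nearly linear.

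## 1 Introduction

A reinforcement learning (RL) agent in a large state space has to generalize through a representation. The basic case is a feature map $\phi(s,a)\in\mathbb R^d$ whose linear functions predict values. Since no practical feature map is exact, one needs to know how much prediction error $\delta$ an agent can tolerate.

In supervised learning, an error of $\delta$ in the representation costs about $\delta$ in accuracy. Du et al. (2020) discovered that RL behaves differently. Even if the $Q$-function of *every* policy is within $\delta$ of linear, exponentially many samples may be needed when $\delta\gtrsim\sqrt{H/d}$. Lattimore et al. (2020) then showed that, with a simulator, the error is amplified by only $\sqrt d\cdot\mathrm{poly}(H)$. The same factor $\sqrt d$ governs misspecified linear bandits and MDPs with low inherent Bellman error (Zanette et al., 2020).

The standard protocol, in which the agent can only run episodes from the initial state, has been harder to understand. Even the case $\delta=0$ was open until Weisz et al. (2023), and their tolerance for error is far below $d^{-1/2}$. This leaves the following question.

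> **How accurate must a representation be for sample-efficient RL without a simulator?**

**Our Contributions.** We find the exact exponent of $d$ under the assumption used in the value-based lower bound of Du et al. (2020).

1. For every $\gamma>0$, error $d^{-3/4+\gamma}$ can force an online agent to use $\exp(d^{\Omega(1)})$ episodes (Theorem 4.1).
2. Error $\widetilde O(\varepsilon H^{-5/2}d^{-3/4})$ is small enough to find an $\varepsilon$-optimal policy from $\mathrm{poly}(d,H,1/\varepsilon)$ episodes, for any number of states and actions (Theorem 4.2).
3. Error $O(\varepsilon H^{-2}d^{-1/2})$ is small enough if the number of episodes may also be polynomial in the number of actions (Theorem 4.3). Du et al. (2020) assume a constant number of actions, so in their setting their exponent is sharp for all three of their query models.

The first two results show that exploration makes its own demand on a representation, beyond the demand made by extrapolation. The third shows that this extra factor of $d^{1/4}$ appears only when the agent cannot afford to try all actions.

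## 2 Related Work

Table 1 summarizes the thresholds.

| Sample budget | RL | Generative Model or Known Transition |
|---|---|---|
| $\mathrm{poly}(d,H,1/\varepsilon,\lvert\mathcal A\rvert)$ | $d^{-1/2}$. Hardness: Du et al. (2020). Algorithm: **Theorem 4.3** | $d^{-1/2}$ |
| $\mathrm{poly}(d,H,1/\varepsilon)$ | $d^{-3/4}$. Hardness: **Theorem 4.1**. Algorithm: **Theorem 4.2** | $d^{-1/2}$ |

*Table 1: The largest tolerable $\delta$, up to factors of $\mathrm{poly}(H/\varepsilon)$ and $d^{o(1)}$. The last column is due to Du et al. (2020) and Lattimore et al. (2020).*

### 2.1 Previous Lower Bounds

Du et al. (2020) hide a reward in a binary tree with nearly orthogonal features. Van Roy and Dong (2019) and Lattimore et al. (2020) study the bandit version. These bounds apply to agents with simulators, so they cannot go below $d^{-1/2}$.

If only $Q^*$ is assumed linear, learning is hard even for $\delta=0$ (Weisz et al., 2021). Wang et al. (2021) showed that it stays hard online under a constant optimality gap, although a simulator then makes it easy. From them we take the device of ending the episode with constant probability after each wrong action. Our task is to do this while keeping the $Q$-functions of all policies much closer to linear than $d^{-1/2}$. For that we combine the set systems of Nisan and Wigderson (1994), moment matching in a hidden direction (Diakonikolas et al., 2017), and a width estimate of Kashin (1977) and Garnaev and Gluskin (1984).

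### 2.2 Previous Upper Bounds

**With a simulator.** The $\sqrt d$ amplification of Lattimore et al. (2020) is attainable even if the agent can only return to states it has already seen (Yin et al., 2022; Weisz et al., 2022).

**Without a simulator.** The closest work is Weisz et al. (2023). They prove polynomial sample complexity for errors of the form $\varepsilon^2/\mathrm{poly}(d,H)$, with a power of $d$ well above one. Our Lemma B.1(c) is a version of their observation that functions dominated by the range of the action values have nearly linear backups. Mhammedi (2025) gives an oracle-efficient algorithm, and Ke et al. (2026) give a computationally efficient one for deterministic transitions. Neither identifies the threshold for stochastic transitions.

Our algorithms also use optimistic elimination (Jiang et al., 2017), a random-sampling argument in the style of Clarkson (1995), and linear decoupling (Russo and Van Roy, 2016). For Theorem 4.3 we test on regions of disagreement, as Amortila et al. (2024) do under a coverage assumption. We assume no coverage.

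## 3 Preliminaries

### 3.1 Episodic Reinforcement Learning

An MDP has a finite action set $\mathcal A$ and a finite state space split into levels $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$. Transitions go from each level to the next. Rewards are nonnegative and sum to at most one along any trajectory, from any starting state. Transitions, rewards and policies may all be random.

We write $Q^\pi,V^\pi$ for the value functions of $\pi$, and $Q^*,V^*$ for the optimal ones. A policy is $\varepsilon$-optimal if $V^\pi(s_0)\ge V^*(s_0)-\varepsilon$. For a measure $\rho$, we write $\rho(g)$ for the integral of $g$.

### 3.2 Approximately Linear $Q$-functions

The agent knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. A function on $\mathcal S_h\times\mathcal A$ is *linear* if it equals $\langle\theta,\phi(\cdot,\cdot)\rangle$ for some $\theta$. The following is Assumption 4.2 of Du et al. (2020).

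**Assumption 3.1.** For every policy $\pi$ and level $h$, there is a linear function $q$ with $|Q^\pi-q|\le\delta$ on $\mathcal S_h\times\mathcal A$.

### 3.3 Query Models

In the **RL** (online) model, the agent runs episodes from $s_0$ and observes the states and rewards. With a **Generative Model**, it can sample a reward and a next state at any state-action pair. With **Known Transition**, it is also given the transition kernel.

## 4 Main Results

### 4.1 Lower Bound for Online Learning

**Theorem 4.1.** Fix $\alpha\in(0,1/16)$. For all sufficiently large $d$ and every integer $2\le n\le2^{d^\alpha}$, there is a family of MDPs with $n$ actions, horizon $H=\Theta(d^\alpha)$ and a common feature map in $\mathbb R^d$ with the following properties.

1. Every member satisfies Assumption 3.1 with $\delta=O(d^{-3/4+2\alpha})$.
2. In the RL model, an algorithm that returns a $1/2$-optimal policy with probability $0.9$ on every member needs at least $0.45\,n/(H+1)-1$ episodes.

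The implied constants depend only on $\alpha$. For the largest allowed $n$, the bound is $2^{\Omega(d^\alpha)}$.

### 4.2 Upper Bound for Arbitrary Action Sets

In the next two theorems, $c>0$ is an absolute constant and $\varepsilon\in(0,1)$.

**Theorem 4.2.** Suppose Assumption 3.1 holds with
$$\delta\le\frac{c\,\varepsilon}{H^{5/2}\,d^{3/4}\sqrt{\ln(2dH/\varepsilon)}}.$$
Then an algorithm in the RL model returns an $\varepsilon$-optimal policy with probability $0.9$, using $\mathrm{poly}(d,H,1/\varepsilon)$ episodes.

### 4.3 Upper Bound for Small Action Sets

**Theorem 4.3.** Suppose Assumption 3.1 holds with
$$\delta\le\frac{c\,\varepsilon}{H^2\sqrt d}.$$
Then an algorithm in the RL model returns an $\varepsilon$-optimal policy with probability $0.9$, using $\mathrm{poly}(d,H,|\mathcal A|,1/\varepsilon)$ episodes.

Call an exponent $\gamma$ *sufficient* for a sample budget if, for some constant $C$, online learning within that budget is possible whenever $\delta\le d^{-\gamma}(\varepsilon/H)^C/C$.

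**Corollary 4.4.** The infimum of the sufficient exponents is $3/4$ for the budget $\mathrm{poly}(d,H,1/\varepsilon)$. It is $1/2$ for the budget $\mathrm{poly}(d,H,|\mathcal A|,1/\varepsilon)$.

*Proof.* Theorems 4.2 and 4.3 give sufficiency. Given $\gamma<3/4$ and $C$, Theorem 4.1 with small enough $\alpha$ rules out the first budget. Given $\gamma<1/2$ and $C$, use the two-action lower bound of Du et al. (2020, Theorem 4.1). It is $2^{\Omega(H)}$ at $\delta=\sqrt{H/d}$, and we take $H=\lceil d^\alpha\rceil$ with $\alpha$ small. ∎

### 4.4 Proof Ideas

**The hard instance.** One secret action keeps the episode alive, and every other action ends it with constant probability. As a function of the action, the value then has a spike of constant height. A spike on a flat background cannot be approximated to better than $d^{-1/2}$, so we give it a background that a linear function can fit.

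We start from a low-rank *signed* transition kernel. The secret action uses its positive part. The other actions use nonnegative kernels of smaller mass that have the same low-order moments as the signed one. The resulting discrepancies are nearly orthogonal across actions.

Each action leads to about $\sqrt d$ of about $d$ blocks of states. Large values occur only on the blocks of the secret action, which overlap little with those of any other action. For every policy, the nonlinear part of the $Q$-function therefore has Euclidean norm about $d^{-1/4}$, apart from negligible entries. A suitable $d/2$-dimensional subspace approximates every such vector entrywise to within about $d^{-1/4}\cdot d^{-1/2}$.

**The algorithms.** We keep a finite set of candidates for $Q^*$. Each round samples several optimistic candidates, runs their policies, and tests all remaining candidates on the data. One test checks Bellman consistency. Another checks that functions dominated by a candidate's range of action values have nearly linear backups. We show that if almost no candidate fails, a sampled policy is nearly optimal.

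The difficulty is that a candidate may pass the tests generated by other candidates and still be wrong along its own trajectories. A direct comparison costs $\sqrt d$ twice, once in the features and once in the parameters.

To reduce the second factor, we ask at each state whether the candidate predicts a gain above $\sqrt d$ times the average range. Smaller gains can be compared with that average. Larger gains are predicted by only a $d^{-1/2}$ fraction of the candidates, so they can be tested together using random signs. Both cases cost $d^{1/4}$.

With few actions, the agent can test all actions on any simple set of states. A candidate's errors are then confined to a set that the other policies almost never visit. A rank argument shows that such sets carry little value, and only one factor of $\sqrt d$ remains.

## 5 Separations

**Online learning vs. learning with a simulator.** The argument of Lattimore et al. (2020) applies level by level as follows. Working backwards, estimate the current policy's $Q$-values to accuracy $\eta$ on a Kiefer–Wolfowitz design of $O(d^2)$ pairs. Fit them by weighted least squares and act greedily. The fit has uniform error at most $\delta+\sqrt d(\delta+\eta)$, and each level loses at most twice this amount.

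On the family of Theorem 4.1, polynomially many simulator queries thus give suboptimality $O(d^{-1/4+3\alpha})$. Online, suboptimality $1/2$ needs $2^{\Omega(d^\alpha)}$ episodes. To our knowledge, this is the first superpolynomial separation of the two models under Assumption 3.1.

**Few actions vs. many actions.** With a simulator, or with $\delta\ll d^{-3/4}$, the sample complexity need not depend on $|\mathcal A|$. Online, in the range $d^{-3/4}\ll\delta\ll d^{-1/2}$, a polynomial dependence on $|\mathcal A|$ is sufficient by Theorem 4.3. It is necessary by Theorem 4.1, for action sets of size up to $2^{d^\alpha}$.

**What remains open.** We have not determined the best power of $H$ or removed the $d^{o(1)}$ gap. Our algorithms enumerate an exponentially large set of candidates, so they are efficient only in samples.

## A Proof of the Lower Bound

In this appendix, constants may depend on $\alpha$. Put $\ell=\lceil d^\alpha\rceil$ and $\mathcal A=\{1,\dots,n\}$, so that $n\le2^\ell$. We use three lemmas. The first is the classical bound on the Kolmogorov width of the Euclidean ball in $\ell_\infty$. The other two are proved in Appendix E.

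**Lemma A.1** (Kashin, 1977; Garnaev and Gluskin, 1984). For all $n,m\ge1$, there is a subspace $W\subseteq\mathbb R^n$ of dimension at most $m$ such that every $v\in\mathbb R^n$ is within $\ell_\infty$ distance $C\|v\|_2\sqrt{\ln(en)/m}$ of $W$. Here $C$ is an absolute constant.

**Lemma A.2.** Let $e_1,\dots,e_n$ be unit vectors in a Hilbert space, with pairwise inner products at most $\tau^2/2$ in absolute value. For every $g$, there are numbers $a_y$ with $\sum_ya_y^2\le2\|g\|^2$ and $|\langle e_y,g\rangle-a_y|\le\tau\|g\|$.

**Lemma A.3.** There are constants $Z>1$ and $C_0>0$ such that the following holds for large $d$. There are a finite probability space $(\Omega,\nu)$ and functions $p_y,\lambda_y$ on $\Omega$, for $y\in\mathcal A$, such that:

1. the $\lambda_y$ span a space of dimension at most $\ell^2+1$;
2. $p_y\ge0$, $\ \nu(p_y)=\nu(\lambda_y)=1$, and the positive part of $\lambda_y$ satisfies $\nu(\lambda_y^+)=Z$;
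3. the functions $e_y=(p_y-\lambda_y)/C_0$ are unit vectors in $L^2(\nu)$, and $|\langle e_y,e_{y'}\rangle|\le1/(2d^2)$ for $y\ne y'$.

**Blocks.** Let $k$ be the largest power of two with $k^2(\ell^2+1)\le d/2$. For large $d$ we have $k\ge\sqrt d/(4\ell)\ge\ell$. Give each action $y$ a distinct polynomial of degree less than $\ell$ over $\mathbb F_k$, and let $B_y\subset\mathbb F_k^2$ be its graph. Then $|B_y|=k$, and $|B_y\cap B_{y'}|\le\ell$ for $y\ne y'$.

**The MDPs.** Let $H=1+\lceil\ell\ln2/\ln Z\rceil$. Each level $h\ge1$ consists of a dead state and the pairs $(j,z)\in\mathbb F_k^2\times\Omega$. Action $y$ is *valid* at $(j,z)$ if $j\in B_y$ and $\lambda_y(z)>0$. Every action is valid at $s_0$, and none is valid at a dead state.

There is one MDP $M_{y^*}$ for each secret action $y^*$. Before the last level, all rewards are zero. An invalid action leads to the dead state. A valid action $y$ leads to $(j,z)$ with probability
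$$\frac{\mathbf 1\{j\in B_y\}\,\nu(z)}{kZ}\times\begin{cases}p_y(z),&y\ne y^*,\\ \lambda_y^+(z),&y=y^*,\end{cases}$$
and otherwise to the dead state. At the last level, a valid action $y$ earns $|B_y\cap B_{y^*}|/k$, and an invalid action earns zero.

Playing $y^*$ throughout keeps $y^*$ valid with probability one, so $V^*(s_0)=1$. Any other action avoids the dead state with probability at most $1/Z$.

**The features.** The functions $(j,z)\mapsto\mathbf 1\{j\in B_y\}\lambda_y(z)$ lie in a space of dimension at most $k^2(\ell^2+1)\le d/2$. Let $\phi_0(y)$ be the coordinate vector of the $y$-th function in a basis of this space. Take $W$ from Lemma A.1 with $m=\lfloor d/2\rfloor$, and let $\phi_1(y)$ be the $y$-th row of a matrix whose columns form a basis of $W$. Padding with zeros if needed, set
$$\phi(s,y)=\mathbf 1\{y\text{ is valid at }s\}\,\big(\phi_0(y),\phi_1(y)\big).$$
This map does not depend on $y^*$.

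**Verifying Assumption 3.1.** Fix $y^*$ and a policy $\pi$. At level $h$ we can write $Q^\pi(s,y)=\mathbf 1\{y\text{ is valid at }s\}F_h(y)$. It suffices to approximate the vector $F_h\in\mathbb R^n$.

Let $\beta=\ell Z/(k(Z-1))$. We claim that $F_h(y)\le\beta$ for all $y\ne y^*$, which implies $V^\pi(s)\le\beta$ wherever $y^*$ is invalid. At the last level, $F_{H-1}(y)\le\ell/k\le\beta$. At earlier levels, at most $\ell$ of the blocks in $B_y$ belong to $B_{y^*}$, so induction gives $F_h(y)\le(\ell/k+\beta)/Z\le\beta$.

Since $\nu(\lambda_y)=1$, the value $F_{H-1}(y)$ is exactly linear in $\phi_0(y)$. Now fix $h<H-1$ and let $g_j(z)=V^\pi(j,z)$ at level $h+1$. Then $0\le g_j\le1$, and $g_j\le\beta$ for $j\notin B_{y^*}$. The function
$$L(y)=\frac1{kZ}\sum_{j\in B_y}\nu(\lambda_yg_j)$$
is linear in $\phi_0(y)$. We bound $F_h-L$.

At $y^*$, the difference comes from the negative part of $\lambda_{y^*}$. This part has mass $Z-1$ and is supported where $y^*$ is invalid. Hence
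$$0\le F_h(y^*)-L(y^*)\le\beta(Z-1)/Z=\ell/k.$$

For $y\ne y^*$,
$$F_h(y)-L(y)=\frac{C_0}{kZ}\sum_{j\in B_y}\langle e_y,g_j\rangle.$$
Apply Lemma A.2 with $\tau=1/d$ to each $g_j$, obtaining numbers $a_{jy}$. Replacing $\langle e_y,g_j\rangle$ by $a_{jy}$ changes the right side by $O(1/d)$. Split $B_y$ into its at most $\ell$ elements inside $B_{y^*}$ and its at most $k$ other elements. By Cauchy–Schwarz,
$$\sum_{y\ne y^*}\Big(\frac1k\sum_{j\in B_y}a_{jy}\Big)^2\le\frac2{k^2}\Big(\ell\sum_{j\in B_{y^*}}\sum_ya_{jy}^2+k\sum_{j\notin B_{y^*}}\sum_ya_{jy}^2\Big)\le\frac4{k^2}\big(\ell k+k^3\beta^2\big)=O\Big(\frac{\ell^2}k\Big).$$

Thus $F_h-L$ is within $O(1/d)$, entrywise, of a vector of Euclidean norm $O(\ell/\sqrt k)$. Approximating that vector by an element of $W$ gives
$$\delta=O\Big(\frac\ell{\sqrt k}\sqrt{\frac\ell d}+\frac1d\Big)=O(\ell^2d^{-3/4})=O(d^{-3/4+2\alpha}).$$

**Counting episodes.** Let $M_\varnothing$ be the MDP in which every valid action $y$ uses $p_y$ and all rewards are zero. Run the algorithm for $T$ episodes, then run its output policy for one more. We can couple the runs on $M_{y^*}$ and $M_\varnothing$ so that they agree until either $y^*$ is played or a last-level state other than the dead state is reached.

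Draw $y^*$ uniformly. In $M_\varnothing$, the first event has probability at most $(T+1)H/n$. The second has probability at most $(T+1)Z^{-(H-1)}\le(T+1)/n$. If neither occurs, the final episode earns nothing. So the expected value of the output policy is at most $(T+1)(H+1)/n$. The required guarantee makes it at least $0.45$. This proves Theorem 4.1. ∎

## B The Elimination Scheme

Both upper bounds use the scheme in this appendix. Fix an accuracy $\eta\le1/10$ with $\delta\le\eta$, and fix a default action $\bar a$.

### B.1 Candidates

Let $\mathcal L_h$ be the set of linear functions on $\mathcal S_h\times\mathcal A$ with sup norm at most $2$. It is a ball in a normed space of dimension at most $d$, so it has an $\eta$-net of size at most $(1+4/\eta)^d$. A *candidate* $f$ consists of one net point for each level. The set $\mathcal F$ of candidates has $\ln|\mathcal F|=O(dH\ln(1/\eta))$. It contains a candidate $f^*$ with $|f^*-Q^*|\le2\eta$.

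For any function $f$ of state-action pairs, define
$$A_f(s,a)=f(s,a)-f(s,\bar a),\qquad g_f(s)=\max_aA_f(s,a),\qquad w_f(s)=\max_a|A_f(s,a)|.$$
For candidates, $0\le g_f\le w_f\le4$.

For a function $t$ on $\mathcal S_k$ and a pair $(s,a)$ at a level $h<k$, let $\mathcal Bt(s,a)$ be the expectation of $t(s_k)$ when we start from $(s,a)$ and play $\bar a$ afterwards. Let $\bar Q$ be the $Q$-function of always playing $\bar a$. At level $h$, set
$$G_f=\bar Q+\sum_{k>h}\mathcal B\big(g_f|_{\mathcal S_k}\big).$$
The *promise* of $f$ is $v_f=g_f(s_0)+G_f(s_0,\bar a)$. Both $G_f$ and $v_f$ are expectations of observable sums of size $O(H)$.

**Lemma B.1.**

(a) $|f^*-G_{f^*}|\le4H\eta$, and $v_{f^*}\ge V^*(s_0)-4H\eta$.

(b) For every candidate $f$ and policy $\pi$,
$$v_f-V^\pi(s_0)=\sum_h\mathbb E^\pi\big[g_f(s_h)+G_f(s_h,\bar a)-G_f(s_h,a_h)\big].$$

(c) If $|t|\le w_{f^*}$ on $\mathcal S_k$, then at each level $h<k$ the function $\mathcal Bt$ is uniformly within $6\eta$ of a member of $\mathcal L_h$.

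*Proof.* Let $U_f(s)=g_f(s)+G_f(s,\bar a)$, with $U_f=0$ after the last level. By definition, $G_f(s,a)=\mathbb E[r+U_f(s')\mid s,a]$. Telescoping gives (b).

The same recursion gives $G_{Q^*}=Q^*$ by backward induction. Since $|g_{f^*}-g_{Q^*}|\le4\eta$, part (a) follows.

For (c), clip $t$ to $[-w_{Q^*},w_{Q^*}]$, which changes it by at most $4\eta$. The clipped function equals $\xi(s)A_{Q^*}(s,a_s)$, where $|\xi|\le1$ and $a_s$ maximizes $|A_{Q^*}(s,\cdot)|$. Define two policies $\pi^+$ and $\pi^-$ that play $\bar a$ before level $k$ and act optimally after it. At level $k$, policy $\pi^\pm$ plays $a_s$ with probability $\max\{\pm\xi(s),0\}$, and $\bar a$ otherwise. The backup of the clipped function is exactly $Q^{\pi^+}-Q^{\pi^-}$. By Assumption 3.1, this is within $2\delta$ of a member of $\mathcal L_h$. ∎

**Lemma B.2.** For every distribution $\mu$ on $\mathcal F$ and every level $k$, there are coefficients $c_k(f',f)$ with $\mathbb E_{f,f'\sim\mu}\,c_k(f',f)^2\le d$ such that, for all $f'$ in the support of $\mu$,
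$$f'=\mathbb E_{f\sim\mu}\big[c_k(f',f)\,f\big]\quad\text{on }\mathcal S_k\times\mathcal A.$$

*Proof.* Let $\theta_f$ be a parameter vector for $f$ at level $k$, and let $\Sigma=\mathbb E_\mu\theta_f\theta_f^\top$. Take $c_k(f',f)=\theta_{f'}^\top\Sigma^\dagger\theta_f$. Then $\mathbb E_f[c_k(f',f)\theta_f]=\theta_{f'}$, and the mean square of $c_k$ equals the rank of $\Sigma$. ∎

### B.2 Rounds and Tests

A *round* takes a distribution $\mu$ on $\mathcal F$ and generates i.i.d. pairs $(f_1,\pi_1),\dots,(f_m,\pi_m)$. Here $f_i\sim\mu$, and $\pi_i$ is a policy obtained from $f_i$.

The pairs determine a list of *tests*. A test is a statistic $S(f)$, defined through true expectations, together with a level $\tau\ge\eta$ such that $S(f^*)\le\tau$. The agent uses fresh episodes to estimate all statistics, for all $f$, to within $\eta$. It deletes $f$ if some estimate exceeds $2\tau$.

Call $f$ *refuted* if $S(f)>3\tau$ for some test. When the estimates are accurate, $f^*$ is kept and every refuted candidate is deleted.

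Call $\mu$ *quiet* if an independent draw $f\sim\mu$ is refuted with probability at most $\kappa$. This probability includes the randomness of the pairs.

**Lemma B.3.** Suppose that every quiet $\mu$ satisfies
$$\Pr\big[v_{f_1}-V^{\pi_1}(s_0)>\Gamma\eta\big]\le0.02.\tag{1}$$
Then $\mathrm{poly}(d,H,1/\eta,1/\kappa)$ rounds and additional episodes suffice to find a $(\Gamma+7H+2)\eta$-optimal policy with probability $0.9$.

*Proof.* By running the default policy, obtain estimates $\hat v_f$ of all promises to within $\eta$. Group the candidates into $O(H/\eta)$ buckets according to $\lfloor\hat v_f/\eta\rfloor$. Let $\Phi$ be the sum of $1+\ln(\text{size})$ over the nonempty buckets. Let $\Phi_0=\mathrm{poly}(d,H,1/\eta)$ bound its initial value.

Run $T=\lceil100(\Phi_0+1)/\kappa\rceil$ rounds, stopping early if no candidate remains. In each round, take $\mu$ uniform on the highest nonempty bucket. Finally, evaluate the policy $\pi_1$ of each round to within $\eta$ and return the best one. Choose the sample sizes so that, with probability at least $1-1/T$, all promises, statistics and final values are estimated accurately.

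Deleting a fraction $x$ of a bucket lowers $\Phi$ by at least $x$. So the refuted fractions sum to at most $\Phi_0$ when the estimates are accurate, and their expected sum is at most $\Phi_0+1$. A round that is not quiet contributes more than $\kappa$ in conditional expectation. Hence the probability that there are $T$ such rounds is at most $0.01$.

As long as the estimates are accurate, $f^*$ survives. By Lemma B.1(a), every candidate in the highest bucket then has $v_f\ge v_{f^*}-3\eta\ge V^*(s_0)-7H\eta$. Whether a round is quiet is determined before its pairs are drawn, so (1) applies to the first quiet round. The final selection loses at most $2\eta$. The total failure probability is at most $0.04$. ∎

In Appendices C and D, $f$ denotes a draw from $\mu$ independent of the pairs. We write $\mathbb E_f$ for the average over $f$ alone, and $\mathbb E$ for the average over everything.

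## C Proof of the Upper Bound for Arbitrary Action Sets

We use the following dual form of Khintchine's inequality, proved in Appendix E.

**Lemma C.1.** For every $u\in\mathbb R^m$, there is a function $\chi_u:\{\pm1\}^m\to\mathbb R$ with $|\chi_u|\le\|u\|_2$ such that $u_i=2\,\mathbb E_\sigma[\sigma_i\chi_u(\sigma)]$ for all $i$, where $\sigma$ is uniform.

Fix one such $\chi_u$ for each $u$, and set
$$m=200dH,\qquad\kappa=\eta^2/m,\qquad N=2m/\sqrt d+1+\ln(1/\kappa).$$
Let $\pi_i$ be greedy for $f_i$. Write $g_i=g_{f_i}$ and $\bar w=\mathbb E_fw_f$. We use the convention $0/0=0$, noting that $g_i(s)=0$ whenever $\bar w(s)=0$.

### C.1 The Tests

Define
$$x_i(s)=\min\Big\{1,\ \frac{g_i(s)}{\sqrt d\,\bar w(s)}\Big\}.$$
Call $s$ *crowded* if $\sum_ix_i(s)>N$. At an uncrowded state, call the index $i$ *high* if $x_i(s)=1$, and *low* otherwise. Restricting $g_i$ to these three cases gives a decomposition $g_i=g_i^{\rm cr}+g_i^{\rm hi}+g_i^{\rm lo}$.

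For each candidate $f$, define two maps from states to $\mathbb R^m$:
$$u_i^f(s)=\frac{g_i^{\rm lo}(s)\,w_f(s)}{\sqrt{dN}\,\bar w(s)},\qquad\tilde u_i^f(s)=\frac{\mathbf 1\{i\text{ is high at }s\}\,A_f(s,\pi_i(s))}{\sqrt N}.$$
At every state, $\sum_i(g_i^{\rm lo})^2\le dN\bar w^2$, and at most $N$ indices are high. So both vectors have Euclidean norm at most $w_f(s)$.

Let $\mathcal T_{f,k}$ consist of the functions $s\mapsto\chi_{u^f(s)}(\sigma)$ and $s\mapsto\chi_{\tilde u^f(s)}(\sigma)$ on $\mathcal S_k$, for all $\sigma\in\{\pm1\}^m$. Every $t\in\mathcal T_{f,k}$ satisfies $|t|\le w_f$.

For a level $h$ and a function $F$ on $\mathcal S_h\times\mathcal A$, define $DF\in\mathbb R^m$ by
$$D_iF=\mathbb E^{\pi_i}\big[F(s_h,a_h)-F(s_h,\bar a)\big].$$
Note that $\|DF\|_\infty\le2\|F\|_\infty$. For each $h$ we use two tests:

- **(C1)** $\|D(f-G_f)\|_\infty$, with level $8H\eta$.
- **(C2)** $\max_{k>h}\max_{t\in\mathcal T_{f,k}}\min_{q\in\mathcal L_h}\|D(\mathcal Bt-q)\|_\infty$, with level $12\eta$.

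These levels are valid for $f^*$ by Lemma B.1(a) and (c).

Each coordinate above is a difference of expectations of trajectory functions bounded by $O(H)$. The two policies involved follow $\pi_i$ through level $h$ or through level $h-1$, and then play $\bar a$. After replacing $\mathcal L_h$ by an $(\eta/10)$-net, we have $\exp(\mathrm{poly}(d,H,\ln(1/\eta)))$ such functions, all fixed before the data are drawn. By Hoeffding's inequality and a union bound, a round needs $\mathrm{poly}(d,H,1/\eta)$ episodes.

### C.2 Analysis of a Quiet Round

Suppose $\mu$ is quiet, and fix $h$. The vectors $Dq$, for linear $q$, form a subspace of $\mathbb R^m$ of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement.

In Steps 1 and 2, also fix $k>h$ and restrict all state functions to $\mathcal S_k$. Define the linear map $\Delta t=\Pi D\mathcal Bt$, with coordinates $\Delta_it$.

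**Step 1: a different test function in each coordinate.** Let $b_f=\max_{t\in\mathcal T_{f,k}}\|\Delta t\|_2$. We always have $b_f\le8\sqrt m$. If $f$ is not refuted, (C2) gives $b_f\le36\eta\sqrt m$, because $\Pi Dq=0$ for linear $q$. Therefore
$$\mathbb E\,b_f^2\le m\big((36\eta)^2+64\kappa\big)=O(m\eta^2).\tag{2}$$

Let $u$ be $u^f$ or $\tilde u^f$, and put $t_\sigma(s)=\chi_{u(s)}(\sigma)$. By Lemma C.1, $\Delta_iu_i=2\,\mathbb E_\sigma[\sigma_i\Delta_it_\sigma]$. Changing the signs of coordinates preserves the Euclidean norm, so
$$\big\|(\Delta_iu_i)_{i\le m}\big\|_2\le2\,\mathbb E_\sigma\|\Delta t_\sigma\|_2\le2b_f.\tag{3}$$

**Step 2: each candidate's own gain.** We show that
$$\mathbb E\sum_i|\Delta_ig_i|=O\big(m\sqrt{dN}\,\eta\big).\tag{4}$$

*Low part.* We have $g_i^{\rm lo}=\sqrt{dN}\,\mathbb E_fu_i^f$. By (3),
$$\sum_i|\Delta_ig_i^{\rm lo}|\le2\sqrt{mdN}\ \mathbb E_fb_f.$$

*High part.* Since $g_i(s)=A_{f_i}(s,\pi_i(s))$, Lemma B.2 gives $g_i^{\rm hi}=\sqrt N\,\mathbb E_f[c_k(f_i,f)\tilde u_i^f]$. By (3) and Cauchy–Schwarz,
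$$\mathbb E\sum_i|\Delta_ig_i^{\rm hi}|\le2\sqrt N\ \mathbb E\Big[\Big(\sum_ic_k(f_i,f)^2\Big)^{1/2}b_f\Big]\le2\sqrt{mdN}\,\big(\mathbb Eb_f^2\big)^{1/2}.$$

*Crowded part.* For fixed $s$, the variables $x_i(s)\in[0,1]$ are independent and have mean at most $1/\sqrt d$. Condition on any one candidate $f_j$. An exponential moment bound gives
$$\Pr[s\text{ is crowded}\mid f_j]\le\exp\big((e-1)m/\sqrt d-(N-1)\big)\le\kappa.$$
The functional $t\mapsto D_j\mathcal Bt$ is a difference of two probability measures that depend only on $f_j$. Hence $\mathbb E|D_j\mathcal Bg_i^{\rm cr}|\le8\kappa$ for all $i$ and $j$. Since $|\Pi_{ij}|\le1$,
$$\mathbb E\sum_i|\Delta_ig_i^{\rm cr}|\le8m^2\kappa=8m\eta^2.$$

These three bounds and (2) prove (4).

**Step 3: each candidate's own Bellman error.** Define the matrix $R_{ij}=D_i(f_j-G_{f_j})$, whose entries are $O(H)$. The candidate $f_j$ is independent of $(\pi_i)_{i\ne j}$, so relative to those policies it is a fresh draw from $\mu$. Quietness and (C1) give
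$$\mathbb E\max_{i\ne j}|R_{ij}|\le24H\eta+O(H\kappa)=O(H\eta).\tag{5}$$

We have $\Pi Df_j=0$. We also have $\|\Pi D\bar Q\|_2\le2\delta\sqrt m$ by Assumption 3.1. The definition of $G_{f_j}$ therefore gives
$$|(\Pi R)_{jj}|\le2\delta\sqrt m+\sum_{k>h}\big|\Delta_j(g_j|_{\mathcal S_k})\big|.$$
The rows of $\Pi$ have Euclidean norm at most one, so
$$\Pi_{jj}|R_{jj}|\le|(\Pi R)_{jj}|+\sqrt m\,\max_{i\ne j}|R_{ij}|.$$
Average over $j$ and use (4), (5), symmetry and $m\le dN$. This yields
$$\mathbb E\big[\Pi_{11}|R_{11}|\big]=O\big(H\sqrt{dN}\,\eta\big).\tag{6}$$

**Step 4: summing over levels.** Since $\sum_j(1-\Pi_{jj})\le d$, symmetry and Markov's inequality give
$$\Pr[\Pi_{11}<1/2]\le2d/m=1/(100H).$$
So with probability at least $0.99$, we have $\Pi_{11}\ge1/2$ at every level.

Because $\pi_1$ is greedy for $f_1$, Lemma B.1(b) says that $v_{f_1}-V^{\pi_1}(s_0)$ is the sum of $R_{11}$ over the levels. By (6) and Markov's inequality, (1) holds with
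$$\Gamma=O\big(H^2\sqrt{dN}\big)=O\Big(H^{5/2}d^{3/4}+H^2\sqrt{d\ln(dH/\eta)}\Big).$$
Take $\eta$ equal to the bound on $\delta$ in Theorem 4.2, with $c$ small enough. Lemma B.3 completes the proof. ∎

## D Proof of the Upper Bound for Small Action Sets

Set $m=\lceil d/\eta^2\rceil$, $\ \zeta=\eta/m$ and $\kappa=\eta^2$.

A *rule* $\omega$ at level $h$ is specified by a linear function $q$ and a threshold $b\ge0$. On the set $E_\omega=\{s:g_q(s)>b\}$, it plays the first maximizer of $q(s,\cdot)$. Elsewhere it plays $\bar a$.

Let $\rho_i$ be the law of $s_h$ under $\pi_i$, and define
$$D_i^\omega F=\mathbb E_{s\sim\rho_i}\big[F(s,\omega(s))-F(s,\bar a)\big],\qquad\|F\|_{(i)}=\sup_\omega\frac{|D_i^\omega F|}{\rho_i(E_\omega)+\zeta}.$$
This is a seminorm, and $\|F\|_{(i)}\le2\|F\|_\infty$.

### D.1 The Policies and Tests

We build $\pi_i$ from $f_i$ one level at a time. The rules chosen before level $h$ determine $\rho_i$. Using fresh episodes, we then choose a rule that approximately maximizes $D_i^\omega G_{f_i}$, with expected shortfall at most $\eta$. Different indices use separate episodes, so the pairs $(f_i,\pi_i)$ are i.i.d.

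For $k>h$, let $t_{i,k,f}$ be the function on $\mathcal S_k$ obtained by evaluating $A_f$ at the greedy action of $f_i$. Thus $|t_{i,k,f}|\le w_f$. For each $h$ we use three tests:

- **(D1)** $\max_j\|f-G_f\|_{(j)}$, with level $8H\eta$.
- **(D2)** $\max_{i,\,k>h}\ \min_{q\in\mathcal L_h}\ \max_j\|\mathcal Bt_{i,k,f}-q\|_{(j)}$, with level $12\eta$.
- **(D3)** The following statistic, with level $10\eta$, where each $E_i$ ranges over the sets $E_\omega$:
$$\sup_{E_1,\dots,E_m}\Big[\Big(\frac1m\sum_i\rho_i(w_f\mathbf 1_{E_i})^2\Big)^{1/2}-8m\max_{i\ne j}\rho_j(E_i)\Big].$$

The first two levels are valid by Lemma B.1. The next lemma handles the third.

**Lemma D.1.** The statistic (D3) is at most $10\eta$ for $f^*$.

*Proof.* Fix the sets. Put $z_i=\rho_i(w_{f^*}\mathbf 1_{E_i})\le4$ and $\gamma=\max_{i\ne j}\rho_j(E_i)$. For $\sigma\in\{\pm1\}^m$, let $t_\sigma$ equal $\sigma_iw_{f^*}$ on the states that lie in $E_i$ and in no other $E_j$. Let it be zero elsewhere. Then $|t_\sigma|\le w_{f^*}$ and $|\rho_i(t_\sigma)-\sigma_iz_i|\le8m\gamma$.

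By Lemma B.1(c) at level $h-1$, the vector $(\rho_i(t_\sigma))_i$ is entrywise within $6\eta$ of the subspace
$$\big\{\big(\mathbb E^{\pi_i}q(s_{h-1},a_{h-1})\big)_i:q\text{ linear}\big\},$$
which has dimension at most $d$. For $h=0$, all the $\rho_i$ coincide, and we use the constant vectors instead.

Let $\Pi$ project onto the orthogonal complement of this subspace. Then
$$m(6\eta+8m\gamma)^2\ge\mathbb E_\sigma\big\|\Pi(\sigma_iz_i)_i\big\|_2^2=\sum_i\Pi_{ii}z_i^2\ge\sum_iz_i^2-16d.$$
Since $d/m\le\eta^2$, the root mean square of the $z_i$ is at most $10\eta+8m\gamma$. ∎

**Sample cost.** Follow $\pi_i$ to level $h$, play a uniformly random action, and then play $\bar a$. Importance weights of size at most $|\mathcal A|$ give unbiased estimates of all the expectations used above.

A rule's action at a state is determined by the signs of $O(|\mathcal A|^2)$ linear functions of $d+1$ parameters. Hence rules have at most $(O(n|\mathcal A|^2))^{d+1}$ behaviors on any $n$ states. Combine the Vapnik–Chervonenkis inequality with a union bound over $\mathcal F$ and a fine net of $\mathcal L_h$. This gives any inverse-polynomial accuracy, uniformly, from polynomially many episodes.

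The statistics are Lipschitz in these expectations with polynomial constants, since all denominators are at least $\zeta$. So a round, including the construction of the policies, needs $\mathrm{poly}(d,H,|\mathcal A|,1/\eta)$ episodes.

### D.2 Analysis of a Quiet Round

Suppose $\mu$ is quiet, and fix $h$.

**Step 1: one linear fit for all the distributions.** Let $q_{i,k,f}$ be a minimizer in (D2). Its error is always at most $8$, and it is at most $36\eta$ unless $f$ is refuted. So its mean square error is $O(\eta^2)$.

Let $\bar q$ be a linear function within $\delta$ of $\bar Q$, and put
$$q_i=\bar q+\sum_{k>h}\mathbb E_f\big[c_k(f_i,f)\,q_{i,k,f}\big],\qquad e_i=\max_j\|G_{f_i}-q_i\|_{(j)}.$$
By Lemma B.2, $g_{f_i}=\mathbb E_f[c_k(f_i,f)\,t_{i,k,f}]$ on $\mathcal S_k$. The triangle inequality and Cauchy–Schwarz give
$$\mathbb E\,e_i=O\big(H\sqrt d\,\eta\big).\tag{7}$$

**Step 2: other policies rarely visit the region of disagreement.** Let $\mathcal G_i$ be the event that $\|f_i-G_{f_i}\|_{(j)}\le24H\eta$ for all $j\ne i$. Since $f_i$ is independent of the other policies, quietness and (D1) give $\Pr[\mathcal G_i^c]\le\kappa$.

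Put $b_i=e_i+24H\eta$. On $\mathcal G_i$, let $\omega$ be the rule with linear function $f_i-q_i$ and threshold $2b_i$, and set $E_i=E_\omega$. For $j\ne i$,
$$2b_i\,\rho_j(E_i)\le D_j^\omega(f_i-q_i)\le b_i\big(\rho_j(E_i)+\zeta\big).$$
Hence $\rho_j(E_i)\le\zeta$. Off $\mathcal G_i$, set $E_i=\varnothing$.

**Step 3: these regions carry little predicted gain.** If $f$ is not refuted, (D3) gives
$$\frac1m\sum_i\rho_i(w_f\mathbf 1_{E_i})^2\le(30\eta+8m\zeta)^2=(38\eta)^2.$$
The left side is always at most $16$. By Lemma B.2, $w_{f_i}\le\mathbb E_f\big[|c_h(f_i,f)|\,w_f\big]$ on $\mathcal S_h$. Cauchy–Schwarz now gives
$$\mathbb E\,\frac1m\sum_i\rho_i(w_{f_i}\mathbf 1_{E_i})\le\sqrt d\,\sqrt{(38\eta)^2+16\kappa}=O\big(\sqrt d\,\eta\big).\tag{8}$$

**Step 4: the loss at one level.** The level-$h$ term in Lemma B.1(b) is $L_i=\rho_i(g_{f_i})-D_i^{\pi_i}G_{f_i}$. Let $\epsilon_i\ge0$ be the shortfall of the chosen rule, so that $\mathbb E\epsilon_i\le\eta$.

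The rule with linear function $q_i$ and threshold zero achieves
$$D_i^\omega G_{f_i}\ge\rho_i(g_{q_i})-2e_i.$$
On $\mathcal G_i$, the definition of $E_i$ gives $g_{f_i}\le g_{q_i}+2b_i+w_{f_i}\mathbf 1_{E_i}$. Off $\mathcal G_i$, we compare instead with the rule that always plays $\bar a$. In both cases,
$$\max\{L_i,0\}\le\epsilon_i+4b_i+\rho_i(w_{f_i}\mathbf 1_{E_i})+4\cdot\mathbf 1_{\mathcal G_i^c}.$$

The $L_i$ are identically distributed. Averaging over $i$ and using (7) and (8) gives $\mathbb E\max\{L_1,0\}=O(H\sqrt d\,\eta)$. Summing over levels and applying Markov's inequality proves (1) with $\Gamma=O(H^2\sqrt d)$. Lemma B.3 with $\eta=c\varepsilon/(H^2\sqrt d)$ proves Theorem 4.3. ∎

## E Technical Proofs

### E.1 Proof of Lemma A.2

We may assume $\|g\|=1$. Let $a_y=\langle e_y,g\rangle$ if this exceeds $\tau$ in absolute value, and let $a_y=0$ otherwise. Put $S=\sum_ya_y^2$, so that $\sum_y|a_y|\le S/\tau$. Then
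$$S^2=\Big\langle g,\sum_ya_ye_y\Big\rangle^2\le\Big\|\sum_ya_ye_y\Big\|^2\le S+\frac{\tau^2}2\Big(\sum_y|a_y|\Big)^2\le S+\frac{S^2}2.$$
Hence $S\le2$. ∎

### E.2 Proof of Lemma A.3

Let $r=\lceil5/\alpha\rceil$, and let $X$ be a standard Gaussian variable. There is a bounded function $b$ with
$$\mathbb E[b(X)X^i]=\mathbb E[X^{i+1}]\qquad(0\le i<r).$$
Indeed, take $b$ to be $\mathbf 1_{[-1,1]}$ times a polynomial of degree less than $r$. The linear system for its coefficients has a positive definite Gram matrix.

Put $a=1/\|b\|_\infty$, $\ p(x)=1+ab(x)$ and $\lambda(x)=1+ax$. Then $p\ge0$ and $\mathbb Ep(X)=\mathbb E\lambda(X)=1$. Since $\lambda(X)$ is negative with positive probability, $Z=\mathbb E\lambda^+(X)>1$. Let $C_0>0$ be the Gaussian $L^2$ norm of $p-\lambda$. The normalized Hermite coefficients $\hat e_i$ of $(p-\lambda)/C_0$ vanish for $i<r$, and their squares sum to one.

Choose unit vectors $u_1,\dots,u_n\in\mathbb R^{\ell^2}$ with pairwise inner products at most $3/\sqrt\ell$ in absolute value. Random sign vectors, scaled to unit length, have this property with positive probability by Hoeffding's inequality and a union bound, since $n\le2^\ell$.

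For $z\in\mathbb R^{\ell^2}$, define $p_y(z)=p(\langle u_y,z\rangle)$ and $\lambda_y(z)=\lambda(\langle u_y,z\rangle)$. Properties 1 and 2 hold under the standard Gaussian measure. For $y\ne y'$ and large $d$, the Hermite expansion gives
$$|\langle e_y,e_{y'}\rangle|=\Big|\sum_{i\ge r}\hat e_i^{\,2}\langle u_y,u_{y'}\rangle^i\Big|\le\big(3/\sqrt\ell\big)^r\le3^rd^{-5/2}\le\frac1{2d^2}.$$

It remains to make the space finite. Properties 2 and 3 involve only finitely many integrals. The mean of an integrable random vector in finite dimensions lies in the convex hull of its range. So some finitely supported probability measure $\nu$ reproduces all these integrals, and we take $\Omega$ to be its support. ∎

### E.3 Proof of Lemma C.1

The set $K=\{\mathbb E_\sigma[\sigma\chi(\sigma)]:|\chi|\le1\}\subset\mathbb R^m$ is compact and convex. Its support function at $v$ is $\mathbb E|\langle v,\sigma\rangle|$, which is at least $\|v\|_2/2$ by Khintchine's inequality. Hence $K$ contains the Euclidean ball of radius $1/2$. For $u\ne0$, represent $u/(2\|u\|_2)$ by some $\chi$ and take $\chi_u=\|u\|_2\,\chi$. For $u=0$, take $\chi_u=0$. ∎
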